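# A Short Convergence Proof for the Second-Order Differential Equation System with the Controlled Process for Variational Inequality with Constraints

Claude

*Autonomous unpublished manuscript*

In this paper, a short proof is given of the theorem of Wang, Chen, and Sun on a controlled second-order system for constrained variational inequalities. The setting is theirs: the mapping is monotone and Lipschitz, the constraints are convex and Lipschitz with Lipschitz Jacobian, the Lagrange function has a saddle point, and the dual control is bounded. The right-hand side of the system is written as one extragradient step, and a positive definite quadratic energy is shown to decrease. Under damping and step-size restrictions weaker than those used in the original proof, the whole trajectory converges and its limit gives a solution. Finally, two exact examples clarify the hypotheses of the original statement.

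## 1. Introduction

The problem studied here is to find $x^*\in K=\{x\in\Omega \mid g(x)\le 0\}$ with

$$\langle F(x^*),y-x^*\rangle\ge 0,\qquad \forall y\in K. \tag{1}$$

Throughout, $\Omega\subseteq\mathbb R^n$ is nonempty, closed, and convex, $F:\mathbb R^n\to\mathbb R^n$ is monotone, and the components of $g:\mathbb R^n\to\mathbb R^m$ are convex and differentiable.

Facchinei and Pang [1] give a general account of such problems. Korpelevich [2] introduced the extragradient method, in which a projection step is corrected by means of a predicted point. Antipin developed differential systems controlled by such predictions, of first order [3] and of second order [4]. Wang, Chen, and Sun [5] proposed a second-order primal-dual system of this kind for (1). Their main theorem states that the accumulation points of its primal trajectory are solutions.

A related line of work concerns the equation $\ddot z+\gamma\dot z+z=Tz$. Attouch and Alvarez [6] proved weak convergence in Hilbert space when $T$ is nonexpansive, has a fixed point, and $\gamma^2>2$. Attouch and Maingé [7] and Boţ and Csetnek [8] treated cocoercive operators. These theorems do not apply directly to the system of [5], whose right-hand side is not assumed nonexpansive and whose two equations have different coefficients.

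The proofs in [5, 7, 8] share a pattern. They derive a second-order differential inequality, bound the trajectory with an integrating factor, bound the velocity, and then return to the inequality to obtain integral estimates. From there, [7, 8] reach weak convergence through a Barbalat-type lemma and Opial's lemma. The argument of [5] identifies one accumulation point, along a specially chosen sequence of times.

Our proof rests on two observations. First, in the product space the four projections of [5] form a single extragradient step. Korpelevich's estimate, which we prove below, therefore replaces the separate primal and dual calculations. Second, the energy is a positive definite quadratic form in position and velocity. The energy itself is known: up to normalization it occurs in [5, (42)], [7, (24)], and [8, (13)], but those proofs do not use its definiteness. Definiteness gives boundedness and integrability at once. In finite dimensions it also gives convergence, by the classical Fejér device of recentring at an accumulation point, as in [2]. No integrating factor, separate velocity estimate, Barbalat-type lemma, or Opial's lemma is needed.

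Section 2 rewrites (1) in the product space. Section 3 states and proves the theorem, assuming as in [5] Lipschitz data, a saddle point, and a bounded dual control. Section 4 gives two examples concerning the hypotheses.

## 2. Preliminaries

Write $\Pi_S$ for the Euclidean projection onto a nonempty closed convex set $S$, and $\Pi_+$ when $S=\mathbb R^m_+$. We use the following standard facts.

**Lemma 1** (see [1]). *The mapping $\Pi_S$ is nonexpansive, and $p=\Pi_S(z)$ if and only if $p\in S$ and $\langle z-p,w-p\rangle\le0$ for all $w\in S$.*

If $p=\Pi_S(z-a)$, then $\langle z-p,w-p\rangle\le\langle a,w-p\rangle$ for $w\in S$. That is,

$$\|p-w\|^2+\|p-z\|^2-\|z-w\|^2\le 2\langle a,w-p\rangle,\qquad\forall w\in S. \tag{2}$$

Let $\mathcal Jg$ be the Jacobian of $g$, and put

$$Z=\Omega\times\mathbb R^m_+,\qquad A(x,u)=\bigl(F(x)+\mathcal Jg(x)^Tu,\,-g(x)\bigr),$$

$$Z^*=\{z\in Z\mid\langle A(z),w-z\rangle\ge0\ \text{ for all } w\in Z\}. \tag{3}$$

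The Lagrange function $\mathcal L(x^*,y,u)=\langle F(x^*),y-x^*\rangle+\langle u,g(y)\rangle$ is convex in $y$ and affine in $u$ on $Z$. Hence $(x^*,u^*)$ is a saddle point exactly when it satisfies the first-order conditions, which say that $(x^*,u^*)\in Z^*$. The regularity assumption of [5, Section 2], that a solution extends to a saddle point, thus gives $Z^*\ne\emptyset$.

**Lemma 2.** *The mapping $A$ is monotone on $Z$. If $\alpha>0$ and $z=(x,u)$ satisfies $z=\Pi_Z(z-\alpha A(z))$, then $z\in Z^*$ and $x$ solves (1).*

*Proof.* For $z=(x,u)$ and $w=(y,v)$ in $Z$,

$$\begin{aligned}\langle A(z)-A(w),z-w\rangle={}&\langle F(x)-F(y),x-y\rangle+\langle u,\,g(y)-g(x)-\mathcal Jg(x)(y-x)\rangle\\&+\langle v,\,g(x)-g(y)-\mathcal Jg(y)(x-y)\rangle,\end{aligned}$$

and all three terms are nonnegative.

A fixed point $z$ belongs to $Z^*$ by Lemma 1. Taking $w=(x,u+v)$ in (3), with $v\ge0$ arbitrary, gives $g(x)\le0$. Taking $w=(y,0)$ with $y\in K$ gives

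$$\langle F(x),y-x\rangle\ge-\langle u,\,g(x)+\mathcal Jg(x)(y-x)\rangle\ge-\langle u,g(y)\rangle\ge0.\qquad\square$$

## 3. Second-Order Differential Equation System

For positive parameters $\alpha,\mu_1,\mu_2,\beta_1,\beta_2$, the system of [5] is

$$\begin{aligned}\mu_1\ddot x+\beta_1\dot x+x&=x^+:=\Pi_\Omega\bigl(x-\alpha(F(\bar x)+\mathcal Jg(\bar x)^T\bar u)\bigr),\\ \mu_2\ddot u+\beta_2\dot u+u&=u^+:=\Pi_+\bigl(u+\alpha g(\bar x)\bigr),\end{aligned} \tag{4}$$

with the controls

$$\bar u=\Pi_+\bigl(u+\alpha g(x)\bigr),\qquad \bar x=\Pi_\Omega\bigl(x-\alpha(F(x)+\mathcal Jg(x)^T\bar u)\bigr).$$

Set $z=(x,u)$, $\bar z=(\bar x,\bar u)$, and $z^+=(x^+,u^+)$. The second component of $A$ does not depend on the dual variable, so these definitions give

$$\bar z=\Pi_Z\bigl(z-\alpha A(x,\bar u)\bigr),\qquad z^+=\Pi_Z\bigl(z-\alpha A(\bar z)\bigr). \tag{5}$$

Let $F$, $g$, and $\mathcal Jg^T$ have Lipschitz constants $|F|$, $|g|$, and $|\mathcal J|$. The right-hand side of (4) is then locally Lipschitz, and it grows at most linearly because $\|\mathcal Jg\|\le|g|$. Any initial position and velocity therefore determine a unique $C^2$ trajectory on $[t_0,\infty)$.

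**Theorem 1.** *Let $\Omega$, $F$, and $g$ be as in (1), with the Lipschitz constants above. Suppose that $Z^*\neq\emptyset$, that a trajectory of (4) satisfies $\|\bar u(t)\|\le C_0$ for all large $t$, and that*

$$2\mu_1<\beta_1^2,\qquad 2\mu_2<\beta_2^2,\qquad \theta:=\alpha^2\bigl((|F|+C_0|\mathcal J|)^2+|g|^2\bigr)<1. \tag{6}$$

*Then $\dot z(t)\to0$ and $z(t)$ converges to a point $(x',u')\in Z^*$, where $x'$ solves (1). In particular, every accumulation point of $x(t)$ solves (1).*

*Proof.* Increase $t_0$ so that $\|\bar u\|\le C_0$ on $[t_0,\infty)$, and fix $w=(y,v)\in Z$.

*Step 1: the extragradient estimate.* Apply (2) to the two projections in (5), testing $z^+$ against $w$ and $\bar z$ against $z^+$:

$$\begin{aligned}\|z^+-w\|^2+\|z^+-z\|^2-\|z-w\|^2&\le2\alpha\langle A(\bar z),w-z^+\rangle,\\ \|\bar z-z^+\|^2+\|\bar z-z\|^2-\|z-z^+\|^2&\le2\alpha\langle A(x,\bar u),z^+-\bar z\rangle.\end{aligned}$$

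The right-hand sides add up to $2\alpha\langle A(\bar z),w-\bar z\rangle+2\langle d,z^+-\bar z\rangle$, where $d=\alpha\bigl(A(x,\bar u)-A(\bar x,\bar u)\bigr)$. By monotonicity, the first term is at most $2\alpha\langle A(w),w-\bar z\rangle$. The second is at most $\|d\|^2+\|z^+-\bar z\|^2$, and the Lipschitz bounds give $\|d\|^2\le\theta\|\bar z-z\|^2$. Adding the two inequalities therefore yields

$$\|z^+-w\|^2-\|z-w\|^2\le-(1-\theta)\|\bar z-z\|^2-2\alpha\langle A(w),\bar z-w\rangle. \tag{7}$$

*Step 2: the energy.* For $j=1,2$, the quadratic form

$$Q_j(p,q)=\beta_j\|p\|^2+2\mu_j\langle p,q\rangle+\mu_j\beta_j\|q\|^2$$

is positive definite, since $\mu_j^2<\mu_j\beta_j^2$. For any $C^2$ curve $h$, expanding the first square on the right shows that

$$\frac{d}{dt}Q_j(h,\dot h)=\|\mu_j\ddot h+\beta_j\dot h+h\|^2-\|h\|^2-(\beta_j^2-2\mu_j)\|\dot h\|^2-\mu_j^2\|\ddot h\|^2. \tag{8}$$

Define $E_w=Q_1(x-y,\dot x)+Q_2(u-v,\dot u)$. Add (8) for $j=1$, $h=x-y$ and for $j=2$, $h=u-v$. By (4), the first two terms on the right sum to the left-hand side of (7). Hence

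$$\dot E_w+\delta r\le-2\alpha\langle A(w),\bar z-w\rangle,\qquad r:=\|\dot z\|^2+\|\bar z-z\|^2, \tag{9}$$

where $\delta=\min\{1-\theta,\ \beta_1^2-2\mu_1,\ \beta_2^2-2\mu_2\}>0$.

For every $w\in Z^*$, the right-hand side of (9) is nonpositive, so $E_w$ is nonincreasing. Choose one such $w$. Since the forms $Q_j$ are positive definite, $z$ is bounded and $\delta\int_{t_0}^\infty r\,dt\le E_w(t_0)$.

*Step 3: the limit.* As $z$ is bounded and $r$ is integrable, there are times $t_k\to\infty$ and a point $z'=(x',u')$ with $r(t_k)\to0$ and $z(t_k)\to z'$. Then $\bar z(t_k)\to z'$ too, and the first equation of (5) gives $z'=\Pi_Z(z'-\alpha A(z'))$. By Lemma 2, $z'\in Z^*$ and $x'$ solves (1).

Consequently $E_{z'}$ is nonincreasing. Since $E_{z'}(t_k)\to0$, we have $E_{z'}(t)\to0$. By positive definiteness, $z(t)\to z'$ and $\dot z(t)\to0$. $\square$

*Remark 1.* Theorem 1 contains [5, Theorem 1], taken with the assumptions under which it is proved there. Two of these precede its statement: the saddle point at [5, (6)], and the bound $\|\bar u\|\le C_0$ just before [5, (22)]. The step-size condition used there, just before [5, (42)], is $\theta<1/2$. We need only $\theta<1$, and we do not need the hypotheses that $1<\beta_1<\mu_1$ and that $u$ and $\dot u$ are bounded.

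*Remark 2.* The assumption $Z^*\ne\emptyset$ may be replaced by boundedness of $z(t)$. In that case $\bar z$ is bounded, and so are its means $w_T\in Z$ over $[t_0,T]$. Integrate (9) over $[t_0,T]$ with $w=w_T$. The right-hand side integrates to zero, so

$$\delta\int_{t_0}^T r\,dt\le E_{w_T}(t_0),$$

which is bounded in $T$. Thus $r$ is integrable and Step 3 applies unchanged. When $u$ is bounded, as in [5], and the other hypotheses hold, a saddle point therefore exists if and only if $x(t)$ is bounded. Neither the argument of [5] nor ours treats unbounded trajectories of problems without a saddle point.

## 4. Examples

The following exact trajectories show that the bound on $\bar u$ and the step-size condition in [5] must be read as in Remark 1. They play no part in the proof.

*Example 1.* The statement of [5, Theorem 1] mentions the bound $\|u\|\le C_0$ but does not repeat the standing bound $\|\bar u\|\le C_0$. The former cannot replace the latter. Take $n=m=1$, $\Omega=\mathbb R$, $\alpha=1$, and

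$$F(x)=\frac{x+41}{5},\qquad g(x)=\begin{cases}(x^2-1)/3,&|x|\le1,\\ 2(|x|-1)/3,&|x|\ge1.\end{cases}$$

Then $K=[-1,1]$, $(-1,12)\in Z^*$, $|F|=1/5$, and $|g|=|\mathcal J|=2/3$. At $z=(19,0)$ we find $\bar z=(-1,12)$ and $z^+=(19,0)$. So $z(t)\equiv(19,0)$ solves (4) for all $\mu_j,\beta_j$. With $C_0=1/100$ we have $\|u\|\le C_0$ and $\theta=(31/150)^2+4/9<1/2$, yet $19\notin K$.

*Example 2.* In the statement of [5, Theorem 1], the step-size condition appears as $\alpha^2(|F|+C_0|\mathcal J|)^2+|g|^2<1/2$. The factor $\alpha^2$ must multiply both terms, as it does in the proof there. To see this, take $n=m=2$, identify $\mathbb R^2$ with $\mathbb C$, and let

$$\Omega=\mathbb R^2,\qquad \alpha=16,\qquad u^*=100(1+i),\qquad F(x)=\frac{ix}{32}-\frac{u^*}{4},\qquad g(x)=\frac x4.$$

Then $F$ is monotone, $(0,u^*)\in Z^*$, $|\mathcal J|=0$, and $\alpha^2|F|^2+|g|^2=5/16$. For $x=e^{it}$ and $u=u^*+(1+i)x/8$, every projection acts as the identity, and

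$$\bar u=u+4x,\qquad \bar x=-\Bigl(\frac{31}{2}+i\Bigr)x,\qquad x^+=\Bigl(-16+\frac{29}{4}i\Bigr)x,\qquad u^+=u-(62+4i)x.$$

Thus (4) holds with $\mu_1=17$, $\beta_1=29/4$, $\mu_2=264$, and $\beta_2=232$, which satisfy the damping conditions of [5]. The functions $u$, $\dot u$, and $\bar u$ are bounded, but the accumulation point $(1,0)$ of $x(t)$ is infeasible.

## 5. Conclusions

The theorem of Wang, Chen, and Sun follows from the extragradient estimate (7) and the identity (8). For monotone problems with convex constraints, Lipschitz data, a saddle point, and a bounded dual control, conditions (6) make a positive definite energy decrease. This gives convergence of the whole trajectory, under fewer restrictions than the original proof uses.
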